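# Recency-Weighted Replay Reverses the Worst-Case Comparison between TD(0) and Residual Gradient on Noise-Free Linear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case analysis suggests that temporal-difference methods predict more accurately than residual gradient (RG). We ask whether this survives experience replay. Each new transition is followed by $m$ updates, drawn either uniformly from the last $B$ transitions or with geometric weights of time constant $B$. We consider a constant step-size $\eta$, a large horizon $H=1/(1-\gamma)$, unit-bounded features of unrestricted dimension, and returns that are exactly linear with unit-bounded weights. Under either sampling scheme, the worst-case total squared prediction error of TD(0) is finite only up to a step-size of order $\min\{1,(1+B/H)/(m\sqrt H)\}$, and its infimum over all $\eta,m,B$ is $\Theta(H^{3/2})$. In contrast, optimally tuned RG with geometric replay has error $\Theta(H+H^2/m)$. It overtakes every tuning of TD(0) when $m$ is of order $\sqrt H$, and it matches the lower bound for all algorithms when $m$ is of order $H$.

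## 1. Introduction

In reinforcement learning, *policy evaluation* is the task of predicting the discounted rewards that a fixed policy will collect. Two classical methods are TD(0) (Sutton, 1988) and *residual gradient* (Baird, 1995). Li (2008) compared them on arbitrary observation sequences with linear function approximation. His bounds suggest that TD makes better predictions, by a margin that grows with the horizon $H=1/(1-\gamma)$. When some linear predictor is exact, the bound on total squared prediction error is $O(H)$ for the variant TD\*(0) and $O(H^2)$ for RG.

That analysis uses each transition once. A standard way to improve an incremental learner is *experience replay* (Lin, 1992), which stores transitions and reuses them. This paper determines how far replay can improve the noise-free worst-case bounds, for constant step-sizes and unrestricted dimension.

For TD(0), neither uniform nor geometric replay changes the order of the best guarantee, which is $H^{3/2}$. Heavy replay makes TD(0) diverge, even though the data come from a single trajectory and the returns are exactly representable. With $\eta m$ of order one, the buffer must have size of order $H^{3/2}$ to prevent this, which is much longer than the horizon.

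For RG, geometric replay with $m$ updates per transition divides the error by $m$, until it reaches the optimal order $H$. The ranking of the two algorithms therefore flips at $m\asymp\sqrt H$.

## 2. Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We write $M[\mathbf v]=\mathbf v^\top M\mathbf v$, use $\preceq$ for the semidefinite order, and denote the standard basis by $\mathbf b_1,\mathbf b_2,\dots$. The letters $c,C$ denote positive absolute constants that may change between occurrences. **Throughout, $H$ exceeds a sufficiently large absolute constant.**

### 2.1. The Sequential Online Learning Model

We use the model of Schapire and Warmuth (1996) and Li (2008). At timestep $t=1,\dots,T$, the learner holds $\mathbf w_t\in\mathbb R^k$, predicts $\mathbf w_t^\top\mathbf x_t$, and then sees a reward $r_t$ and the next input $\mathbf x_{t+1}$. We normalize so that $\|\mathbf x_t\|\le1$ and $\mathbf w_1=\mathbf 0$. Inputs and rewards are zero outside $\{1,\dots,T\}$.

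Let $y_t=\sum_{j\ge0}\gamma^jr_{t+j}$ and $\mathbf z_t=\mathbf x_t-\gamma\mathbf x_{t+1}$. The prediction error and temporal difference of a vector $\mathbf w$ are
$$e_t(\mathbf w)=y_t-\mathbf w^\top\mathbf x_t,\qquad d_t(\mathbf w)=r_t-\mathbf w^\top\mathbf z_t=e_t(\mathbf w)-\gamma e_{t+1}(\mathbf w).$$
The learner's losses are $\ell_{\mathcal P}=\sum_{t=1}^Te_t(\mathbf w_t)^2$ and $\ell_{\mathcal{TD}}=\sum_{t=1}^Td_t(\mathbf w_t)^2$. Those of a fixed vector $\mathbf u$ are $\ell^{\mathbf u}_{\mathcal P}$ and $\ell^{\mathbf u}_{\mathcal{TD}}$.

### 2.2. Previous Work

Schapire and Warmuth (1996) extended the potential argument of Cesa-Bianchi et al. (1996) to TD\*(0), a version of TD(0) with an input-dependent step-size. Their result gives $\ell_{\mathcal P}\le2H(\ell^{\mathbf u}_{\mathcal P}+\|\mathbf u\|^2)$. For RG, Li (2008, Theorem 3.3) gives $\ell_{\mathcal P}\le18H^2(\ell^{\mathbf u}_{\mathcal P}+\|\mathbf u\|^2)$, and he asks for matching lower bounds. Sun and Bagnell (2015; 2016) obtained prediction guarantees for stable no-regret residual algorithms and for mirror-descent versions of TD. These works do not quantify the effect of replay.

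Buffer size and replay ratio have been studied empirically (Zhang & Sutton, 2017; Fedus et al., 2020). Finite-time analyses cover TD that samples from a fixed batch (Prashanth et al., 2013), and TD with replay or delays on Markovian data (Lim & Lee, 2024; Adibi et al., 2024). They depend on conditioning or mixing parameters, which our model leaves unrestricted.

Two ideas below are borrowed. Eqn 2 is a weighted form of the identity behind Schapire and Warmuth's analysis; Ollivier (2018) uses its stationary analogue. Lemma A.3 adapts the technique of estimating time translates of solutions to parabolic equations (e.g., Alt & Luckhaus, 1983).

### 2.3. Algorithms

Fix integers $m,B\ge1$ and a step-size $\eta>0$. A transition of age $j\ge0$ has weight
$$\nu_j=\mathbb 1\{j<B\}\quad(\textit{uniform replay})\qquad\text{or}\qquad\nu_j=(1-1/B)^j\quad(\textit{geometric replay}).$$
In both cases $\sum_j\nu_j=B$ and $\sum_jj\nu_j\le B^2$.

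After seeing $(r_t,\mathbf x_{t+1})$, the learner makes $m$ updates. Each draws a fresh index $s\le t$ with probability $\nu_{t-s}/B$ and applies
$$\Delta\mathbf w=\eta\,d_s(\mathbf w)\,\mathbf x_s\quad\text{for TD(0)},\qquad\Delta\mathbf w=\eta\,d_s(\mathbf w)\,\mathbf z_s\quad\text{for RG}.$$
A draw $s\le0$ is an empty slot and contributes zero. Our proofs apply unchanged if each update averages over a minibatch of draws, or over the whole sampling distribution. The choice $m=B=1$ gives the usual algorithms.

We abbreviate
$$R=\eta m,\qquad\alpha=R/B.$$
In the analysis, updates continue after time $T$. This does not affect the losses.

## 3. Main Results

We first fix the criterion, then prove upper and lower bounds for TD(0), and then treat RG. The lower bounds for TD(0) use two examples from Section 4. Technical lemmas are in the appendix.

### 3.1. Evaluation Criterion

A sequence is *noise-free* if $y_t=\mathbf u^\top\mathbf x_t$ for all $t\ge1$, for some $\|\mathbf u\|\le1$. Any input sequence becomes noise-free on setting $r_t=\mathbf u^\top\mathbf z_t$. Let $\mathcal L_{\rm TD}(\eta,m,B)$ and $\mathcal L_{\rm RG}(\eta,m,B)$ be the suprema of $\mathbb E\,\ell_{\mathcal P}$ over all $k$, all $T$, and all noise-free sequences. The sequence is fixed before the learner's random draws.

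Every algorithm has worst-case loss at least $H/2$ (cf. Schapire & Warmuth, 1996). Indeed, take $x_t=\gamma^{T-t}$ and a random $u=\pm1$. All rewards before $r_T$ vanish, so the expected loss is at least $\sum_{j<T}\gamma^{2j}$, which tends to $1/(1-\gamma^2)\ge H/2$.

On a noise-free sequence, put $\mathbf v=\mathbf w-\mathbf u$, so that $e_s(\mathbf w)=-\mathbf x_s^\top\mathbf v$ and $d_s(\mathbf w)=-\mathbf z_s^\top\mathbf v$. Let $\mathbf v_{t,i}$ be its value after $i$ updates of timestep $t$, with $\mathbf v_t=\mathbf v_{t,0}$. Sums over $i$ run over $0\le i<m$. Summing over all integers $s\le t$, define
$$A_t=\sum_s\nu_{t-s}\mathbf x_s\mathbf z_s^\top,\qquad G_t=\sum_s\nu_{t-s}\mathbf x_s\mathbf x_s^\top,\qquad Z_t=\sum_s\nu_{t-s}\mathbf z_s\mathbf z_s^\top.$$
Conditionally on the past, a TD(0) update satisfies
$$\mathbb E\,\Delta\mathbf v=-\tfrac\alpha mA_t\mathbf v,\qquad\mathbb E\|\Delta\mathbf v\|^2\le\eta\,\tfrac\alpha mZ_t[\mathbf v].\tag{1}$$
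Expanding $\mathbf z_s\mathbf z_s^\top$ and applying Cauchy–Schwarz give, respectively,
$$A_t+A_t^\top=Z_t+G_t-\gamma^2G_{t+1},\tag{2}$$
$$|\mathbf p^\top A_t\mathbf v|^2\le G_t[\mathbf p]\,Z_t[\mathbf v].\tag{3}$$

### 3.2. Squared Prediction Errors of TD(0): Upper Bound

Define
$$\eta_0=\min\Big\{1,\ \frac{1+B/H}{m\sqrt H}\Big\},$$
and suppose $\eta\le c\eta_0$ for a small $c$. Let $\Gamma_t=G_t+G_{t+1}$. We have
$$G_t-\gamma^2G_{t+1}=(G_t+\gamma G_{t+1})/H-\gamma(G_{t+1}-G_t).$$
By Eqns 1 and 2, an update $\mathbf v\to\mathbf v'$ therefore obeys
$$\mathbb E\|\mathbf v'\|^2\le\|\mathbf v\|^2-\frac\alpha m\Big(\frac{Z_t}2+\frac{\Gamma_t}{2H}-\gamma(G_{t+1}-G_t)\Big)[\mathbf v].\tag{4}$$

The last term would telescope if the weights stood still. We could absorb it by putting $G_t$ into the potential, but $\|G_t\|$ can be as large as $B$. Lemma A.1 supplies a substitute whose eigenvalues are capped at order $H$. It gives $\Lambda\le C\min\{B,H\}$ and matrices $0\preceq F_t\preceq\Lambda I$ such that
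$$G_{t+1}-G_t\preceq F_{t+1}-F_t+\frac{G_t}{4H}-\sigma\,\mathbf x_{t+1}\mathbf x_{t+1}^\top,\tag{5}$$
$$G_t[F\mathbf v]\le64\Lambda^2\,\Gamma_t[\mathbf v]\qquad\text{for }F\in\{F_t,F_{t+1}\}.\tag{6}$$
Here $\sigma=1$ if $B\ge2700H$, and $\sigma=0$ otherwise. The condition on $\eta$ makes $\alpha\Lambda\sqrt H$ smaller than any prescribed constant.

Let $F_{t,i}=F_t+\frac im(F_{t+1}-F_t)$, and consider the potential
$$\Phi=\|\mathbf v_{t,i}\|^2-\gamma\alpha F_{t,i}[\mathbf v_{t,i}].$$
It is nonnegative and initially at most $1$. Convexity and Eqns 1, 3 and 6 give
$$\mathbb E\,F_{t,i+1}[\mathbf v']\ge F_{t,i}[\mathbf v]+\frac1m(F_{t+1}-F_t)[\mathbf v]-\frac{16\alpha\Lambda}m\sqrt{\Gamma_t[\mathbf v]Z_t[\mathbf v]}.$$
Together with Eqns 4 and 5, this shows that the expected decrease of $\Phi$ in one update is at least
$$\frac\alpha m\Big(\frac{Z_t[\mathbf v]}2+\frac{\Gamma_t[\mathbf v]}{4H}+\gamma\sigma(\mathbf x_{t+1}^\top\mathbf v)^2-16\alpha\Lambda\sqrt{\Gamma_t[\mathbf v]Z_t[\mathbf v]}\Big)\ge\frac\alpha{8m}Q_t[\mathbf v],$$
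where $Q_t=Z_t+\Gamma_t/H+\sigma\mathbf x_{t+1}\mathbf x_{t+1}^\top$. Hence
$$\frac\alpha m\sum_{t,i}\mathbb E\,Q_t[\mathbf v_{t,i}]\le8.\tag{7}$$
Lemma A.2 converts Eqn 7 into a bound on the predictions, which yields our first result.

**Theorem 3.1.** *Under uniform or geometric replay, if $\eta\le c\eta_0$, then*
$$\mathcal L_{\rm TD}(\eta,m,B)\le C\,\frac{H+B}{\eta m}.$$
*At $\eta=c\eta_0$, this is $O(H^{3/2}+B/m)$.*

### 3.3. Squared Prediction Errors of TD(0): Lower Bounds

By Jensen's inequality, the expected losses are at least those of the mean weights. By Eqn 1, the mean follows the deterministic recursion
$$\mathbf v_{t,i+1}=\big(I-\tfrac\alpha mA_t\big)\mathbf v_{t,i}.\tag{8}$$
In this subsection and in Section 4, $\mathbf v$ denotes this mean. We take $\mathbf u=-\mathbf b_1$, so $\mathbf v_1=\mathbf b_1$.

Multiplying all inputs by $a\le1$ has the same effect on Eqn 8 as replacing $\eta$ by $a^2\eta$. An example built for one step-size thus works for every larger one, with its losses multiplied by $a^2$.

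**Theorem 3.2.** *Under uniform or geometric replay, if $\eta\ge C\eta_0$, then there is an infinite noise-free sequence in a finite dimension along which the mean weights of TD(0) are unbounded. Both expected losses are unbounded over its truncations. In particular, $\mathcal L_{\rm TD}(\eta,m,B)=\infty$.*

*Proof.* Suppose first that $\eta\ge2$. Take scalar inputs $x_t=(-1)^ta$ with $\eta a^2\in[3/2,2]$, avoiding the countably many $a$ for which a factor in Eqn 8 vanishes. The factors converge to $1-\eta a^2(1+\gamma)<-1$, which proves the claim.

Otherwise, taking $C\ge2$, the hypothesis gives both $R\ge C/\sqrt H$ and $\alpha\ge CH^{-3/2}$. Let $\varepsilon$ and $\varepsilon_1$ be the constants of Propositions 4.1 and 4.2. If $B\le\varepsilon^2H$, use Proposition 4.1. If $B>\varepsilon^2H$, use Proposition 4.2(2) with $L=\lfloor\varepsilon_1\varepsilon^2H\rfloor$, for which $\alpha_L=O(H^{-3/2})$. After scaling the inputs, either example increases $\|\mathbf v\|$. Lemma A.4 completes the proof. □

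Smaller step-sizes avoid divergence, but they cannot bring the loss below order $H^{3/2}$.

**Theorem 3.3.** *Under uniform or geometric replay, $\mathcal L_{\rm TD}(\eta,m,B)\ge cH^{3/2}$ for all $\eta,m,B$.*

*Proof.* Assume the loss is finite. By Theorem 3.2 and its proof, $\eta<2$ and $R\le C(1+B/H)/\sqrt H$.

On the constant input $x_t=1$, every factor in Eqn 8 before time $T$ lies in $[1-\eta/H,1]$. Thus $v_t\ge1-R(t-1)/H$, and
$$\mathcal L_{\rm TD}\ge H/(8R).\tag{9}$$
This settles the case $B\le H$.

If $B>H$, then $\alpha\le CH^{-3/2}$. With $C_1$ from Proposition 4.2, put
$$L=\big\lceil(C_1\sqrt H/\alpha)^{1/2}\big\rceil.$$
Then $L\ge cH$ and $\alpha\asymp\sqrt H/L^2$. If $B<4L$, Eqn 9 gives $\mathcal L_{\rm TD}\ge H/(32\alpha L)\ge cL\sqrt H$.

If $B\ge4L$, Proposition 4.2(1) applies, and $c\alpha\le\alpha_L\le\alpha$. Scaling its inputs costs only a constant factor, so again $\mathcal L_{\rm TD}\ge cL\sqrt H$. In both cases the loss is at least $cH^{3/2}$. □

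### 3.4. Squared Prediction Errors of RG

We now allow arbitrary rewards and an arbitrary comparator $\mathbf u$. Use geometric replay with $B=\lceil H\rceil$ and $\eta\le1/8$.

Number all updates consecutively from $0$. Let $\mathbf w^i$ be the weights before update $i$, and let $t(i)=\lfloor i/m\rfloor+1$ be its timestep. Define
$$\langle f,g\rangle_t=\frac1B\sum_{s=1}^t\nu_{t-s}f_sg_s,\qquad\delta_i^2=\mathbb E\|d(\mathbf w^i)\|_{t(i)}^2,\qquad D=\eta\sum_i\delta_i^2,$$
where $\|\cdot\|_t$ is the norm of this inner product.

We have $\mathbf z_s^\top(\mathbf w-\mathbf u)=d_s(\mathbf u)-d_s(\mathbf w)$ and $\|\mathbf z_s\|\le2$. The expected change of $\|\mathbf w-\mathbf u\|^2$ in one update is therefore at most
$$2\eta\langle d(\mathbf w),d(\mathbf u)-d(\mathbf w)\rangle_t+4\eta^2\|d(\mathbf w)\|_t^2\le\eta\|d(\mathbf u)\|_t^2-\tfrac\eta2\|d(\mathbf w)\|_t^2.$$
Since $\sum_t\|d(\mathbf u)\|_t^2=\ell^{\mathbf u}_{\mathcal{TD}}$, summation gives
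$$D\le2\big(\|\mathbf u\|^2+R\,\ell^{\mathbf u}_{\mathcal{TD}}\big).\tag{10}$$

Draw $j$ uniformly from $\{0,\dots,m-1\}$, independently of everything else, and let $\tilde{\mathbf w}_t=\mathbf w^{(t-1)m+j}$. Lemma A.3 shows that
$$\sum_t\mathbb E\|\tilde{\mathbf w}_{t+B}-\tilde{\mathbf w}_t\|^2\le13BD,\qquad\sum_t\mathbb E\|\tilde{\mathbf w}_t-\mathbf w_t\|^2\le9D.\tag{11}$$
The first estimate is the key step. A direct use of Cauchy–Schwarz would give only $O(B^2RD)$, which cancels the benefit of replay.

Unrolling $e_s=d_s+\gamma e_{s+1}$ for $B$ steps at the vector $\tilde{\mathbf w}_{t+B}$ gives
$$\begin{aligned}e_t(\mathbf w_t)-\gamma^Be_{t+B}(\mathbf w_{t+B})={}&\sum_{q=0}^{B-1}\gamma^qd_{t+q}(\tilde{\mathbf w}_{t+B})+\mathbf x_t^\top(\tilde{\mathbf w}_{t+B}-\mathbf w_t)\\&-\gamma^B\mathbf x_{t+B}^\top(\tilde{\mathbf w}_{t+B}-\mathbf w_{t+B}).\end{aligned}$$
Because $\nu_q\ge1/4$ for $q\le B$, the square of the sum over $q$ is at most $4B^2\|d(\tilde{\mathbf w}_{t+B})\|_{t+B}^2$. Also, $\sum_t\mathbb E\|d(\tilde{\mathbf w}_t)\|_t^2=D/R$. Minkowski's inequality, taken over $t$ and the randomness, yields
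$$(1-\gamma^B)\sqrt{\mathbb E\,\ell_{\mathcal P}}\le2B\sqrt{D/R}+\sqrt{13BD}+6\sqrt D.$$
Since $\gamma^B\le1/e$, Eqn 10 proves the following.

**Theorem 3.4.** *For RG with geometric replay, $B=\lceil H\rceil$ and $\eta\le1/8$, every sequence and every $\mathbf u$ satisfy*
$$\mathbb E\,\ell_{\mathcal P}\le C\Big(H+\frac{H^2}{\eta m}\Big)\big(\|\mathbf u\|^2+\eta m\,\ell^{\mathbf u}_{\mathcal{TD}}\big).$$

**Theorem 3.5.** *Under geometric replay, for every $m\ge1$,*
$$\inf_{\eta,B}\mathcal L_{\rm RG}(\eta,m,B)=\Theta(H+H^2/m).$$

*Proof.* The upper bound is Theorem 3.4 with $\eta=1/8$. The lower bound $H/2$ is from Section 3.1.

If $\eta\ge2$, the alternating inputs in the proof of Theorem 3.2 give infinite loss, with $(1+\gamma)^2$ in place of $1+\gamma$. If $\eta<2$, the constant input gives $\mathbb Ev_t\ge1-2m(t-1)/H^2$, so the loss is at least $H^2/(16m)$. □

### 3.5. Squared Temporal Differences of RG

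We have $|d_t(\mathbf w_t)|\le\sqrt B\,\|d(\tilde{\mathbf w}_t)\|_t+2\|\tilde{\mathbf w}_t-\mathbf w_t\|$. Eqns 10 and 11 then bound the second metric.

**Theorem 3.6.** *Under the conditions of Theorem 3.4,*
$$\mathbb E\,\ell_{\mathcal{TD}}\le C\Big(1+\frac H{\eta m}\Big)\big(\|\mathbf u\|^2+\eta m\,\ell^{\mathbf u}_{\mathcal{TD}}\big).$$

With $\eta=1/8$ and $m\ge H$, one run of RG thus has $\mathbb E\ell_{\mathcal P}=O(H)$ and $\mathbb E\ell_{\mathcal{TD}}=O(1)$ on every noise-free sequence.

### 3.6. Discussions

*Table 1. Worst-case total squared prediction error on noise-free sequences, with optimal tuning.*

| | No replay | Geometric replay, $m$ updates per step |
|---|---|---|
| TD(0) | $\Theta(H^{3/2})$ | $\Theta(H^{3/2})$ |
| RG | $\Theta(H^2)$ | $\Theta(H+H^2/m)$ |

The upper bound for RG without replay is Li's. The TD(0) row also holds for uniform replay. By Table 1, TD(0) has the better guarantee when $m\le c\sqrt H$, and RG has the better one when $m\ge C\sqrt H$.

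Theorems 3.1 and 3.2 also give a rule for buffer size. If $\eta\le c$ and $\eta m\ge C/\sqrt H$, then a buffer of order $\eta mH^{3/2}$ is necessary and sufficient for TD(0) to have finite worst-case loss.

The reversal concerns TD(0) itself. TD\*(0) attains $O(H)$ without replay, so RG ties with it and needs more computation to do so. Li expected TD(0) and TD\*(0) to behave alike. Theorem 3.3 shows that their worst cases differ by a factor of order $\sqrt H$, and that replay does not close the gap.

The reversal also concerns only the noise-free term. For $\eta m\le H$, Theorem 3.4 and $\ell^{\mathbf u}_{\mathcal{TD}}\le4\ell^{\mathbf u}_{\mathcal P}$ give
$$\mathbb E\ell_{\mathcal P}\le CH^2\big(\ell^{\mathbf u}_{\mathcal P}+\|\mathbf u\|^2/(\eta m)\big).$$
Replay therefore improves the second term of Li's RG bound by up to a factor of order $H$ and leaves the order of the first unchanged.

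## 4. Examples

Both examples use inputs that circle at angular speed $\phi=H^{-1/2}$ under the envelope
$$f_s=\sin(\pi s/L)\quad(0\le s\le L),\qquad f_s=0\quad\text{otherwise}.$$
We always have $L\phi\ge1$, so $\|\mathbf z_s\|=O(\phi)$. Time is numbered from $0$ in this section.

By Abel summation, a sinusoid of frequency $2\phi$ or $4\phi$, summed against bounded coefficients of bounded total variation, gives $O(1/\phi)$. Eqns 2 and 8 give
$$\|\mathbf v_{t,i+1}\|^2-\|\mathbf v_{t,i}\|^2\ge\tfrac\alpha m\big(\gamma^2G_{t+1}-G_t-Z_t\big)[\mathbf v_{t,i}].\tag{12}$$

The first example, ELLIPSE, handles short buffers. It turns the error vector slightly away from the long axis of an ellipse, so that inputs enter the buffer with larger errors than they leave with.

**Proposition 4.1.** *There are absolute constants $K$ and $\varepsilon\in(0,1)$ with the following property. Let $B\le\varepsilon^2H$, $R=K\phi$ and $L=\lfloor\varepsilon H\rfloor$. Then the inputs*
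$$\mathbf x_s=\tfrac12f_s\,(\cos\phi s,\ \cos\phi s+\sin\phi s)^\top$$
*carry $\mathbf b_1$, under Eqn 8, to a limit of norm greater than $1$.*

*Proof.* Assume $K\varepsilon\le1$. The implied constants below do not depend on $K$ or $\varepsilon$. We have $\|G_t\|\le B$ and $\sum_t\|G_t\|\le BL$, as well as
$$\sum_t\|A_t\|=O(BL\phi),\qquad\sum_t\big(\|Z_t\|+\|A_t-A_{t-1}\|\big)=O(BL\phi^2).$$
The iterates therefore converge and stay within $O(RL\phi)=O(K\varepsilon)$ of $\mathbf b_1$. For each $i$,
$$\sum_t\|\mathbf v_{t-1,i}-\mathbf v_{t,i}-\alpha A_t\mathbf b_1\|=O\big(RL\phi(K\varepsilon+\phi)\big).$$

Sum Eqn 12. The terms $Z_t+(1-\gamma^2)G_t$ contribute $O(RL\phi^2)$. The remaining terms rearrange to $\gamma^2\frac\alpha m\sum_{t,i}(G_t[\mathbf v_{t-1,i}]-G_t[\mathbf v_{t,i}])$. Hence
$$\|\mathbf v_\infty\|^2-1\ge2\gamma^2\alpha^2\sum_t\mathbf b_1^\top G_tA_t\mathbf b_1-O\big(R^2L\phi\,(K^{-1}+K\varepsilon+\phi)\big).\tag{13}$$

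To evaluate the sum, let $(p_t,q_t)$ be the average of $(\cos2\phi s,\sin2\phi s)$ over all integers $s\le t$, with weights $\nu_{t-s}/B$. This vector has constant length at most $1$ and rotates at speed $2\phi$. Use
$$\mathbf z_s^\top\mathbf b_1=\tfrac12f_s\phi\sin\phi s+O(1/L),\qquad|f_s-f_t|\le\pi|t-s|/L.$$
For $0\le t\le L$, these give
$$G_t\mathbf b_1=\tfrac18Bf_t^2\,(1+p_t,\ 1+p_t+q_t)^\top+O(B^2/L),$$
$$A_t\mathbf b_1=\tfrac18B\phi f_t^2\,(q_t,\ 1-p_t+q_t)^\top+O(B^2\phi/L+B/L).$$
The inner product of the two displayed pairs is $1+3q_t+p_tq_t+q_t^2-p_t^2$. This is $1$ plus sinusoids of frequencies $2\phi$ and $4\phi$. Also, $\sum_tf_t^4=3L/8$, and times $t>L$ contribute $O(B^3\phi)$ to the sum in Eqn 13. The right side of Eqn 13 is therefore at least
$$R^2L\phi\Big(c-C\Big(\frac1K+K\varepsilon+\frac BL+\frac1{L\phi}\Big)\Big).$$
Since $B/L\le2\varepsilon$, this is positive if we choose $K$ large, then $\varepsilon$ small, then $H$ large. □

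A long buffer keeps replaying old inputs, which eventually removes any error along them. The second example, RELAY, avoids this by repeatedly passing the error to a new coordinate.

Let $L\le B/4$. Stage $j=1,2,\dots$ lasts $2L$ timesteps. At local times $s$ and $L+s$, for $0\le s<L$, its inputs are respectively
$$f_s(\cos\phi s\;\mathbf b_j+\sin\phi s\;\mathbf b_{j+1})\qquad\text{and}\qquad\sqrt{\nu_L}\,f_s(\cos\phi s\;\mathbf b_j-\sin\phi s\;\mathbf b_{j+1}).$$
Replay of the first half rotates the error vector. The mirrored second half brings the rotation to a stop.

**Proposition 4.2.** *There are absolute constants $c_1,C_1>0$ and $\varepsilon_1\in(0,1/4]$ with the following property. Fix $\varepsilon_0>0$, let $H$ be large in terms of $\varepsilon_0$, and let $\varepsilon_0H\le L\le B/4$. There is a value $\alpha_L\in[c_1\sqrt H/L^2,\ C_1\sqrt H/L^2]$ such that, when $\alpha=\alpha_L$:*

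1. *The first $\lceil\sqrt H\rceil$ stages have total squared prediction error at least $c'L\sqrt H$, where $c'>0$ depends only on $\varepsilon_0$.*
2. *If $L\le\varepsilon_1\min\{H,B\}$, then sufficiently many stages, followed by zero inputs, carry $\mathbf b_1$ to a limit of norm greater than $1$.*

*Proof.* **Decoupling.** Each half-stage starts with a zero input, so no transition links nonzero inputs from different halves. Once a transition and its mirror image have both arrived, their off-diagonal contributions to $A_t$ cancel, because $\nu_{q+L}=\nu_L\nu_q$. For uniform replay this holds while both remain in the buffer.

During stage $j$, all of stage $j-1$ is in the buffer, so it contributes a diagonal matrix. Earlier stages involve only $\mathbf b_1,\dots,\mathbf b_{j-1}$. Thus the component of $\mathbf v$ in the plane of $\mathbf b_j,\mathbf b_{j+1}$ evolves autonomously. It starts as a multiple of $\mathbf b_j$, which we normalize to $\mathbf b_j$. Let $g_j$ be its final $\mathbf b_{j+1}$-coordinate.

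**The matrix in the plane.** At most $4L$ inputs so far have a nonzero projection on this plane. Applying Eqn 2 to those projections gives
$$A_t+A_t^\top=-\gamma^2\mathbf x_{t+1}\mathbf x_{t+1}^\top+O(L/H+L/B).\tag{14}$$
In local time, the skew-symmetric part of $A_t$ is $\kappa_t\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, where
$$\kappa_t=\frac{\gamma\sin\phi}2\sum_{\substack{0\le s<L\\ s\le t<s+L}}\nu_{t-s}f_sf_{s+1}.$$
These weights are at least $1/2$. Hence $0\le\kappa_t\le L\phi$ and $\sum_t\kappa_t\asymp L^2\phi$. Define $\alpha_L$ by $\alpha_L\sum_t\kappa_t=\pi/2$.

**Rotation.** Each factor in Eqn 8 differs from a rotation through $-\alpha\kappa_t/m$ by
$$O\big(\tfrac\alpha m(1+L/H)+(\alpha\kappa_t/m)^2\big).$$
Over one stage, these differences sum to $O(\sqrt H/L+1/\sqrt H)=O_{\varepsilon_0}(\phi)$. Every iterate is therefore within $O_{\varepsilon_0}(\phi)$ of $\cos\psi\,\mathbf b_j-\sin\psi\,\mathbf b_{j+1}$, where $\psi$ increases from $0$ to $\pi/2$. In particular, $|g_j|\ge1-O_{\varepsilon_0}(\phi)$, and the final $\mathbf b_j$-coordinate is $O_{\varepsilon_0}(\phi)$.

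For any monotone sequence $\psi_s\in[0,\pi/2]$, Abel summation gives
$$\sum_sf_s^2\cos^2(\phi s+\psi_s)=L/4+O(1/\phi).$$
For large $H$, the first half of the stage alone thus gives
$$\sum_t(\mathbf x_t^\top\mathbf v_t)^2\ge L/5,\qquad\sum_t(\mathbf x_{t+1}^\top\mathbf v_{t,i})^2\ge L/5\quad\text{for every }i.$$
A product of at most $\lceil\sqrt H\rceil$ of the $|g_j|$ is bounded below in terms of $\varepsilon_0$. The first inequality now proves part 1.

**Amplification.** By the second inequality and Eqns 12 and 14, the final squared norm in the plane is at least
$$1+\alpha L\big(\gamma^2/5-C(L/H+L/B)\big)\ge1+\alpha L/10,$$
provided $\varepsilon_1$ is small. Here $\alpha L\ge c_1\phi$. Subtracting the squared $\mathbf b_j$-coordinate gives
$$g_j^2\ge1+c_1\phi/10-O_{\varepsilon_0}(\phi^2)\ge1+c\phi.$$
So $\|\mathbf v\|$ grows geometrically with the number of stages.

Finally, consider the zero inputs that follow the last stage. Stages of equal parity act on orthogonal planes, so $\alpha\|A_t\|=O(\alpha L\phi)\le1/2$. The sum of $\|A_t\|$ over this period is $O(B^2\phi)$. The norm is therefore multiplied by at least $\exp(-C\alpha B^2\phi)$, whatever the number of stages. This proves part 2. □

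## 5. Conclusion

We have determined, up to constants, what replay does for TD(0) and RG on worst-case noise-free linear problems with constant step-sizes. TD(0) stays at order $H^{3/2}$ under both uniform and geometric replay. RG with geometric replay improves from order $H^2$ to the optimal order $H$.

Several questions remain. We have not determined the rate of RG under uniform replay, because Lemma A.3 needs weights that fade gradually. RELAY uses a dimension that grows with the parameters, so long buffers may behave better in a fixed small dimension. Sampling rules that depend on the observed errors, and step-sizes that adapt to the data, are also outside our lower bounds.

## A. Lemmas and Proofs

**Lemma A.1.** *For $\Lambda=\min\{B,2700H\}$, there are matrices $0\preceq F_t\preceq\Lambda I$ satisfying Eqns 5 and 6.*

*Proof.* If $\sigma=0$, take $F_t=G_t$. Eqn 5 is immediate, and $G_t[F\mathbf v]\le B\|F\mathbf v\|^2\le B^2F[\mathbf v]$ gives Eqn 6.

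Now let $\sigma=1$, and write $\mathbf x=\mathbf x_{t+1}$. We have $G_{t+1}-G_t=\mathbf x\mathbf x^\top-P_t$ with $0\preceq P_t\preceq I$. Here $P_t=G_t/B$ for geometric replay, and $P_t=\mathbf x_{t-B+1}\mathbf x_{t-B+1}^\top$ for uniform replay. In these two cases, respectively, define
$$\hat G_t=32G_t\qquad\text{or}\qquad\hat G_t=\sum_{j=0}^{B-1}(32-31j/B)\,\mathbf x_{t-j}\mathbf x_{t-j}^\top.$$
In both cases $G_t\preceq\hat G_t\preceq32G_t$, and $N=\hat G_{t+1}-\hat G_t$ equals $N_+-N_-$, where
$$N_+=32\,\mathbf x\mathbf x^\top,\qquad N_-=P_t+31G_t/B,\qquad0\preceq N_\pm\preceq32I.$$

Set
$$S_t=(I+\hat G_t/\Lambda)^{-1},\qquad F_t=\tfrac\Lambda4(I-S_t).$$
We have $NS_{t+1}N\preceq N^2\preceq64(N_++N_-)$. The resolvent identity then gives
$$4(F_{t+1}-F_t)=S_t\big(N-NS_{t+1}N/\Lambda\big)S_t\succeq S_t\big(\tfrac12N_+-2N_-\big)S_t.$$
Diagonalizing $\hat G_t$ shows that
$$\|(I-S_t)\mathbf v\|^2\le32\,G_t[\mathbf v]/\Lambda,\qquad G_t[S_t\mathbf v]\le32\,G_t[\mathbf v].\tag{15}$$
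Consequently,
$$\begin{aligned}(F_{t+1}-F_t)[\mathbf v]&\ge4(\mathbf x^\top S_t\mathbf v)^2-\tfrac12P_t[S_t\mathbf v]-\tfrac{16}BG_t[S_t\mathbf v]\\&\ge2(\mathbf x^\top\mathbf v)^2-P_t[\mathbf v]-5\|(I-S_t)\mathbf v\|^2-\tfrac{512}BG_t[\mathbf v]\\&\ge2(\mathbf x^\top\mathbf v)^2-P_t[\mathbf v]-G_t[\mathbf v]/(4H).\end{aligned}$$
This is Eqn 5.

For $t'\in\{t,t+1\}$, we have $G_t\preceq\hat G_{t'}+I$. The matrix $F_{t'}$ commutes with $\hat G_{t'}$ and is dominated by both $\hat G_{t'}$ and $\Lambda I$. Hence $G_t[F_{t'}\mathbf v]\le(\Lambda^2+\Lambda)\hat G_{t'}[\mathbf v]$, which gives Eqn 6. □

**Lemma A.2.** *If $\eta\le c\eta_0$, then Eqn 7 implies $\mathbb E\,\ell_{\mathcal P}\le C(H+B)/R$.*

*Proof.* Suppose $\sigma=0$, so that $B=O(H)$ and $R=O(H^{-1/2})$. Average
$$(\mathbf x_s^\top\mathbf v_s)^2\le2(\mathbf x_s^\top\mathbf v_{t,i})^2+2\|\mathbf v_{t,i}-\mathbf v_s\|^2$$
over $s\le t<s+B$ and over $i$, and sum over $s$. In this range $\nu_{t-s}\ge1/e$, and the displacement consists of at most $Bm$ updates. Cauchy–Schwarz and Eqns 1 and 7 give
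$$\mathbb E\ell_{\mathcal P}\le\frac C{Bm}\sum_{t,i}\mathbb E\,G_t[\mathbf v_{t,i}]+2B^2m\sum_{t,i}\mathbb E\|\Delta\mathbf v_{t,i}\|^2\le C\Big(\frac HR+B^2R\Big)\le\frac{CH}R.$$

Suppose $\sigma=1$. With the notation of Lemma A.1, let
$$M=S_t\mathbf x\mathbf x^\top S_t+(I-S_t)^2.$$
Then $\|M\|\le2$. Eqn 15 gives $\frac12(\mathbf x^\top\mathbf v)^2\le M[\mathbf v]\le CQ_t[\mathbf v]$. Since $\|S_t\hat G_tS_t\|\le\Lambda$,
$$G_t[M\mathbf v]\le2\Lambda M[\mathbf v]+64G_t[\mathbf v]\le CH\,Q_t[\mathbf v].$$
By Eqns 1 and 3, one update of timestep $t$ raises $M[\mathbf v]$ by at most $C\sqrt H\frac\alpha mQ_t[\mathbf v]$ in expectation. Compare $\mathbf v_{t+1}$ with each $\mathbf v_{t,i}$ and average over $i$ to get
$$\mathbb E(\mathbf x_{t+1}^\top\mathbf v_{t+1})^2\le\frac{C(1+\alpha\sqrt H)}m\sum_i\mathbb E\,Q_t[\mathbf v_{t,i}].$$
Summing over $t$ gives $\mathbb E\ell_{\mathcal P}\le1+C(1/\alpha+\sqrt H)$. This is at most $CB/R$, because $\alpha=O(H^{-3/2})$. □

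**Lemma A.3.** *Eqn 11 holds under the conditions of Section 3.4.*

*Proof.* Write $\mathbf w^{i+1}-\mathbf w^i=\mathbf a_i+\boldsymbol\xi_i$, where $\mathbf a_i$ is the conditional mean given the past. Put $\mathbf a_i=\mathbf 0$ for $i<0$. The $\boldsymbol\xi_i$ are martingale differences, and
$$\sum_i\mathbb E\big(\|\mathbf a_i\|^2+\|\boldsymbol\xi_i\|^2\big)\le4\eta D\le D/2.$$
For $i\ge0$ and $l\ge1$,
$$\begin{aligned}\mathbb E\,\mathbf a_i^\top(\mathbf a_i+\dots+\mathbf a_{i+l-1})&=\mathbb E\,\mathbf a_i^\top(\mathbf w^{i+l}-\mathbf w^i)\\&=\eta\,\mathbb E\big\langle d(\mathbf w^i),\,d(\mathbf w^i)-d(\mathbf w^{i+l})\big\rangle_{t(i)}.\end{aligned}\tag{16}$$

Let $n=Bm$. For $l\le n$, geometric weights satisfy $\|\cdot\|_{t(i)}\le2\|\cdot\|_{t(i+l)}$. So Eqn 16 is at most $\eta\delta_i(\delta_i+2\delta_{i+l})$, and its sum over $i$ is at most $3D$. Expanding squares gives the identity
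$$\sum_{i\in\mathbb Z}\|\mathbf a_i+\dots+\mathbf a_{i+n-1}\|^2=\sum_{l=1}^n\sum_i\Big(2\mathbf a_i^\top(\mathbf a_i+\dots+\mathbf a_{i+l-1})-\|\mathbf a_i\|^2\Big).$$
Its expectation is at most $6nD$. By orthogonality, the corresponding expected sum for the $\boldsymbol\xi_i$ is at most $nD/2$. Hence $\sum_{i\ge0}\mathbb E\|\mathbf w^{i+n}-\mathbf w^i\|^2\le13nD$. Dividing by $m$ gives the first estimate.

For the second, suppose updates $i,\dots,i+l-1$ all belong to timestep $t$. The conditional mean of $\mathbf w^{i+l}$ is obtained from $\mathbf w^i$ by gradient descent on $\frac12\|d(\cdot)\|_t^2$. The Hessian has norm at most $4$, so this descent does not increase $\|d(\cdot)\|_t$. Thus Eqn 16 is at most $2\eta\delta_i^2$.

It follows that the sum of the $\mathbf a_i$ over any initial part of timestep $t$ has expected squared norm at most $4\eta\sum_{t(i)=t}\delta_i^2$. Adding the martingale part and summing over $t$ gives $2(4D+D/2)=9D$. □

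**Lemma A.4.** *Consider a finite input sequence that starts with $\mathbf 0$ and whose first nonzero input is not orthogonal to $\mathbf b_1$. Suppose that, followed by zeros, it carries $\mathbf b_1$ under Eqn 8 to a limit of norm greater than $1$. Then there is an infinite sequence in the same dimension along which $\|\mathbf v_t\|$ and both losses are unbounded.*

*Proof.* Choose $\rho>1$ below the limiting norm. Concatenate copies of the sequence, separated by runs of zeros. Transform each copy by an orthogonal map that takes $\mathbf b_1$ to the direction of the mean $\mathbf v$ at its start. The mean is deterministic, so the resulting sequence is fixed in advance.

As a run of zeros lengthens, the contribution of earlier copies to $\sum_t\|A_t\|$, over all times after that run, tends to zero. The solution of Eqn 8 is continuous under such summable perturbations. We may therefore choose the runs successively so that each copy, together with the run after it, multiplies $\|\mathbf v\|$ by at least $\rho$.

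By the same continuity, each copy incurs a prediction error of magnitude at least a fixed multiple of $\|\mathbf v\|$ at its first nonzero input. It incurs such a temporal difference one step earlier. □
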